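# A Short Proof for Growth-Rate Analysis of Loop Programs with Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2010, Ben-Amram studied an imperative language over the nonnegative integers with addition, multiplication, reset to zero, nondeterministic choice, and bounded loops that may stop early. Using a proof system that detects excessive growth, he showed that it is PSPACE-complete to decide whether an output is polynomially (or linearly) bounded.

This paper gives a short, self-contained proof of that result and of the correctness of the proof system. The whole program is represented by one dependence graph, in which super-polynomial growth is characterized by a kind of closed walk. The polynomial bound is proved by induction over the strongly connected components of the graph, with a single numerical bound as the induction hypothesis.

## 1 Introduction

Whether the values computed by a program are polynomially bounded is undecidable in general. Ben-Amram, Jones and Kristiansen [4] found a nontrivial language in which the question can be answered exactly. Ben-Amram [1] added the command `X:=0` and showed that the problem becomes PSPACE-complete.

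The difficult half of such a result is to show that a polynomial bound exists whenever the analysis finds no reason for exponential growth. The existing analyses are compositional. The bound obtained for a loop body must survive iteration, so it is not enough to know that it is a polynomial. One must also track which inputs it involves, which of them occur with coefficient one, and which such occurrences can happen together.

We avoid this bookkeeping by never bounding the effect of a subcommand. We run the whole program on the input $(N,\dots,N)$ and bound its values one component of a dependence graph at a time. Suppose that everything entering a component is at most $M$, and that the component has no cycle that doubles a value. Then a chain of dependences within the component contains only $M^{O(1)}$ additions (Lemma 4.6). Moreover, the chains leading to a given value form a tree of bounded width, so that value is $M^{O(1)}$ (Lemma 4.7).

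The lower bound is a pumping argument, and the decision procedure is graph reachability. The proof of PSPACE-completeness uses no inference rules. Their correctness is deduced afterwards, by a syntactic translation.

**Related work.** The correctness theorem of [1] comes with a proof outline, and the space bound there uses a lemma on the form of derivations that is stated without proof. Ben-Amram and Pineles [5] give full correctness proofs for a version of the analysis for flowcharts without resets. These proofs establish a lower-bound and an upper-bound interpretation of dependence sets, and their authors describe them as long and complex. Ben-Amram and Hamilton [2, 3] compute tight polynomial bounds, but rely on the earlier analysis to identify the polynomially bounded variables. No result of these papers is assumed here.

Several ideas are borrowed. Contexts and the classification of dependences come from [1, 4], and our loop edges are their loop correction in graph form. Recording the zeros in the control-flow graph is due to Pineles (see [5, Section 2]). Brockschmidt et al. [6] compute size bounds component by component in a global dependence graph, as part of an incomplete analysis of general integer programs.

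Two distinct cycles over the same word form the criterion for exponential ambiguity of automata used by Weber and Seidl [10]. The word "heavy" is taken from its weighted version in Gallot, Lhote and Nguyễn [7], whose polynomial bound also removes one component at a time. For automata, the length of the input is given. Here the length of a run depends on the values being bounded, and Lemma 4.6 is what breaks this circularity. The hardness proof is a variant of the reduction in [1].

## 2 Problem Statement

**Syntax.** The language $L_r$ has variables $\mathtt X_1,\dots,\mathtt X_n$ and the grammar

```
e ::= X | X+Y | X*Y | 0
C ::= skip | X:=e | C1;C2 | choose C1 or C2 | loop X {C}
```

The body of `loop X {C}` may not assign to `X`. As in the inference rules of [1], the operands of a sum are distinct variables. The command `X:=Y+Y` is read as `T:=Y; X:=Y+T` with `T` fresh.

**Command semantics.** Variables hold nonnegative integers, and `choose` executes either of its branches. The command `loop X {C}` executes its body any number of times from zero up to the value of `X`.

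**Goals of the analysis.** Fix a program $C$ and an index $j$. The *polynomial-bound problem* asks whether some polynomial in the initial values bounds the final value of $\mathtt X_j$ in all executions. The *linear-bound problem* asks for a linear bound.

If the input is increased, any execution path remains possible and none of its values decreases. Both problems therefore concern the growth of the single function

$$f(N)=\text{the largest final value of }\mathtt X_j\text{ on input }(N,\dots,N),\qquad N\ge2 .$$

For the same reason, $f$ is unchanged if an assignment may store any value up to that of its expression, an option allowed in [1]. We use exact assignments.

**An example.** In the first program below, `Z` grows exponentially. In the second, it gains at most the square of `W`.

```
loop W { Y:=W; loop X { Z:=Z+Y };       X:=Z }
loop W { Y:=W; loop X { Z:=Z+Y; Y:=0 }; X:=Z }
```

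## 3 Background: the Results of [1]

We prove the following two theorems of Ben-Amram.

**THEOREM 3.1.** *The polynomial-bound and linear-bound problems for $L_r$ are PSPACE-complete. They remain PSPACE-hard without multiplication, `choose` and `skip`.*

The second theorem concerns his proof systems $\vdash$ and $\vdash_{lin}$, in which a dependence of type 3 signals excessive growth. Their rules are recalled in Section 7 and are not needed before then.

**THEOREM 3.2.** *The final value of $\mathtt X_j$ has no polynomial bound if and only if $C,\emptyset\vdash i\xrightarrow{3}j,Q$ for some $i$ and $Q$. It has no linear bound if and only if such a judgement is derivable in $\vdash_{lin}$.*

Only two outside results are used, both in Section 6. By Savitch's theorem [9], if the vertices of a graph are strings of polynomial length and its edge relation is decidable in polynomial space, then so is reachability. By Meyer and Stockmeyer [8], it is PSPACE-hard to decide whether a nondeterministic finite automaton accepts every word over $\{0,1\}$.

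## 4 A Graph Criterion for Polynomial Bounds

### 4.1 Ingredients

We use the standard flowchart of $C$. Each occurrence $D$ of a subcommand has two locations, $in(D)$ and $out(D)$, and *owns* the following arcs.

- An assignment or `skip` owns $in(D)\to out(D)$, labelled $D$.
- A sequence $D_1;D_2$ owns $in(D)\to in(D_1)$, $out(D_1)\to in(D_2)$ and $out(D_2)\to out(D)$.
- A choice between $D_1$ and $D_2$ owns $in(D)\to in(D_k)$ and $out(D_k)\to out(D)$ for $k=1,2$.
- A loop with body $B$ owns the *iteration arc* $in(D)\to in(B)$, the arc $out(B)\to in(D)$, and the *exit arc* $in(D)\to out(D)$. We call $in(D)$ its *head*.

Arcs owned by composite commands are labelled `skip`. A path is *inside* $D$ if all its arcs are owned by $D$ or by its subcommands. A *visit* to a loop is a maximal segment of a path inside that loop.

A *run* is a path from $in(C)$, executed on the input $(N,\dots,N)$, in which no visit to a loop has more iterations than the value of the loop's variable.

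**Definition 4.1.** A *state* is a pair $(p,P)$ of a location and a *context* $P\subseteq\{1,\dots,n\}$. An arc $p\to q$ gives a *transition* $(p,P)\to(q,Q)$, where $Q$ is the set of zero variables after its label is executed on a store whose set of zero variables is exactly $P$. There is one exception: the iteration arc of a loop on $\mathtt X_\ell$ gives no transition if $\ell\in P$.

A *trace* is a path of transitions. A state is *reachable* if a trace leads to it from the initial state $(in(C),\emptyset)$.

Every run follows a trace. Conversely, any trace from the initial state can be executed on $(N,\dots,N)$ if we disregard the loop bounds. Throughout this execution the context is the set of zero variables, and *every nonzero value is at least $N$*. In particular, such a trace is a run if its length is at most $N$.

### 4.2 The dependence graph

**Definition 4.2.** A *node* is a triple $(p,P,i)$, where $(p,P)$ is a state and $i\notin P$. Each transition $(p,P)\to(q,Q)$ carries these *flow edges*:

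- a *copy edge* $(p,P,i)\to(q,Q,i)$ for each $i\notin P$ such that $\mathtt X_i$ is not assigned;
- if the label is $\mathtt X_k:=e$ and $k\notin Q$, an edge $(p,P,i)\to(q,Q,k)$ for each variable $\mathtt X_i$ of $e$ with $i\notin P$. This is a *product edge* if $e$ is a product, a *sum edge* if $e$ is a sum with both operands outside $P$, and a copy edge otherwise.

A *flow* is a walk made of flow edges. An *additive cycle* is a closed flow, not necessarily simple, with a sum edge and no product edge.

When an execution is in state $(p,P)$, the *value* of the node $(p,P,i)$ is that of $\mathtt X_i$. Its *operands* are the sources of the flow edges that enter it over the transition just taken. A copy edge preserves the value, a sum edge adds at least $N$, and a product edge multiplies by at least $N$.

**Definition 4.3.** Let $L$ be a loop on $\mathtt X_\ell$. Whenever an additive cycle inside $L$ starts at $(in(L),P,i)$, we add a *loop edge*, owned by $L$:
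$$(in(L),P,\ell)\to(in(L),P,i).$$
The source is a node, since the cycle begins over the iteration arc. The *dependence graph* consists of the nodes, the flow edges and the loop edges. We write $K$ for its number of nodes.

Loop edges do not change the state. Hence every walk has a trace, formed by the transitions of its flow edges.

**Definition 4.4.** *Twins* are two distinct flows with the same first node, the same last node and the same trace. A walk is *heavy* if it contains a product edge or a loop edge, or if it is a flow that has a twin.

An *output node* is a node of the form $(out(C),Q,j)$. A node is *relevant* if its state is reachable and some walk leads from it to an output node.

A walk with a heavy segment is itself heavy. Relevance is constant on each strongly connected component.

In the first example of Section 2, the inner loop has a loop edge from `X` to `Z`, and the assignment `X:=Z` completes it to a heavy closed walk. In the second example, an additive cycle has to leave the inner loop to restore `Y`, so this loop edge is absent.

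### 4.3 Correctness theorem

**THEOREM 4.5.** *If there is a heavy closed walk at a relevant node, then $f(N)\ge2^{\Omega(N)}$. Otherwise $f(N)\le N^{O(1)}$.*

*Proof of the lower bound.* Let $\gamma$ be a heavy closed walk at a relevant node $v$. Take a trace $\tau$ from the initial state to the state of $v$, and a walk $\rho$ from $v$ to an output node. For each loop edge $e$, fix an additive cycle $\omega_e$ as in Definition 4.3. Let $c$ bound the lengths of $\tau,\gamma,\rho$ and all the $\omega_e$. For large $N$, put $m=\lfloor N/(3c^2)\rfloor-2$.

Execute $\tau$ and then follow the walk $\gamma^m\rho$. At a flow edge, execute its transition. At a loop edge $e$ whose source has value $b$, execute the trace of $\omega_e$ exactly $\lceil 2b/N\rceil$ times. Each repetition adds at least $N$ to the target of $e$, which thus ends with a value of at least $2b$.

The value therefore never decreases along the walk, and it at least doubles at each product edge and loop edge. It also at least doubles along a flow with a twin: where the twins merge, two values, each at least the starting value, are added or multiplied. So each copy of $\gamma$ at least doubles the value, and the output is at least $2^m$.

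It remains to check the loop bounds. Consider a visit to a loop $L$ whose variable has value $b$. If $b=0$, there is no iteration, because we follow a trace. Otherwise $b\ge N$. The construction has at most $(m+2)c$ steps, namely the transitions of $\tau$ and the edges of $\gamma^m\rho$. The number of iterations that one step contributes to this visit is

- at most $1$, for a transition or a flow edge;
- at most $c\lceil2b/N\rceil\le 3cb/N$, for a loop edge of $L$;
- at most $c$, for a loop edge $e$ of a loop enclosing $L$, since the visit overlaps at most one copy of $\omega_e$;
- zero, for any other loop edge.

The total is at most $(m+2)c\cdot3cb/N\le b$. ∎

*Proof of the upper bound.* Assume that there is no heavy closed walk at a relevant node. We show that the values of each relevant strongly connected component $S$, over all runs, are bounded by a power of $N$. The proof is by induction in topological order.

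A node outside $S$ with an edge into $S$ either lies in an earlier relevant component or never occurs in a run. So a fixed power $M$ of $N$ bounds the values of all such nodes. We may take $M\ge\max(N,K+1)$.

Any walk between nodes of $S$ extends to a closed walk. Hence

> $(*)$ no walk between nodes of $S$ is heavy.

In particular, every product edge or loop edge that ends in $S$ starts outside $S$.

Let $a$ be the number of assignments in $C$, let $d$ be the nesting depth of its loops, and put $H=aM^d$.

**LEMMA 4.6.** *A flow that follows a segment of a run and stays in $S$ has at most $H$ sum edges.*

*Proof.* Call an iteration of a loop *active* if the flow takes a sum edge during it. We claim that each visit to a loop $L$ has at most $M$ active iterations.

This is clear if it has at most $K+1$ of them, so suppose that it has more. The flow is present at the beginning of every active iteration except possibly the first. Hence two active iterations begin with the flow at the same node $u\in S$. The part of the flow between these two moments lies inside $L$ and contains a sum edge. By $(*)$ it contains no product edge, so it is an additive cycle.

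There is therefore a loop edge from the variable of $L$ to $u$. By $(*)$ its source lies outside $S$. So the variable of $L$ has value at most $M$, and the visit has at most $M$ iterations altogether. This proves the claim.

An assignment of $C$ lies within at most $d$ loops. Applying the claim to each of them, we see that the assignment accounts for at most $M^d$ sum edges of the flow. ∎

**LEMMA 4.7.** *In every run, the nodes of $S$ have values at most $M^2(H+1)^n$.*

*Proof.* Fix a run and an occurrence of $v\in S$ at time $t$. Consider the pairs $(s,u)$ with $u\in S$ such that a flow along the run leads from $u$ at time $s$ to $v$ at time $t$. This flow stays in $S$, and by $(*)$ it is unique. So the pairs form a tree with root $(t,v)$. The children of a vertex are its operands in $S$, and its other operands have value at most $M$.

Define the *width* of a subtree as the largest number of its vertices that share a time. The width is at most $n$. We show by induction on $w\ge1$ that the root of a subtree of width at most $w$ has value at most $M^2(H+1)^w$.

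Choose a branch of the subtree that goes back farthest in time. Its leaf is an input, or is computed from operands outside $S$, so its value is at most $M^2$. From the leaf to the root, the value changes only at sum edges, and by Lemma 4.6 there are at most $H$ of them.

At each such edge, the other operand either lies outside $S$ or is the root of a subtree disjoint from the branch. Such a subtree has width at most $w-1$, because the branch has a vertex at every time at which the subtree has one. (For $w=1$ there is no such subtree.) In both cases the amount added is at most $M^2(H+1)^{w-1}$. The root therefore has value at most
$$M^2+H\cdot M^2(H+1)^{w-1}\le M^2(H+1)^w. \qquad ∎$$

The bound of Lemma 4.7 is polynomial in $N$, which completes the induction. The final value of $\mathtt X_j$ is either zero or the value of a relevant node. This proves Theorem 4.5. ∎

## 5 Checking for Linear Bounds

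Call a flow *final* if it starts in a reachable state and ends at an output node.

**THEOREM 5.1.** *If some final flow contains a product edge or an additive cycle, then $f(N)=\Omega(N^2)$. Otherwise $f(N)\le2^KN$.*

*Proof.* Given such a flow, execute a trace to its first state and then the trace of the flow. If the flow has a product edge, then for large $N$ this is a run with output at least $N^2$. If it contains an additive cycle, repeat the cycle $\Omega(N)$ times while keeping the total length at most $N$. The result is a run, and each repetition adds at least $N$.

Otherwise, take a run with a nonzero output, and unfold the output into a tree by following operands back to the inputs. Every branch is a final flow, so it has no product edge. No two of its sum edges start at the same node, since that would give an additive cycle. Each branch thus has at most $K$ sum edges, and the output is a sum of at most $2^K$ inputs. ∎

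## 6 Complexity

This section proves Theorem 3.1.

### 6.1 Inclusion in PSPACE

States and nodes have descriptions of polynomial length, and transitions and flow edges can be recognized in polynomial time. By Savitch's theorem, each of the following questions in turn is decidable in polynomial space.

1. *Is a given state reachable?*
2. *Is there an additive cycle at a given node, inside a given command?* Search along copy and sum edges, with an extra bit recording that a sum edge has been used. This also recognizes the loop edges.
3. *Is there a walk between two given nodes, and is there one with a product or loop edge?* Again one extra bit suffices.
4. *Are there twins between two given nodes?* Search on pairs of nodes that move over a common transition, with a bit recording that they have differed.

The criterion of Theorem 4.5 is tested by asking these questions for all nodes. The criterion of Theorem 5.1 needs only the first three, with the third restricted to flows.

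### 6.2 Hardness

Let $A$ be a nondeterministic finite automaton over $\{0,1\}$, with initial state $q_0$ and accepting set $F$. We use variables $\mathtt X_q,\mathtt X'_q$ for each state $q$, and variables `Y`, `Z`, `T`.

For a set $R$ of states, let $[R]\{D\}$ be the command $D$ enclosed in one loop on $\mathtt X_p$ for each $p\in R$. If one of these variables is zero, $D$ cannot be executed. Otherwise it can be executed exactly once.

For a letter $\sigma$, let $R_{q,\sigma}$ be the set of states with a $\sigma$-transition to $q$. The command $C_\sigma$ first performs
$$\mathtt X'_q:=0;\quad [R_{q,\sigma}]\{\mathtt X'_q:=\mathtt Y\}$$
for every $q$, and then $\mathtt X_q:=\mathtt X'_q$ for every $q$. The program is

$$
\begin{aligned}
&\mathtt X_{q_0}:=0;\\
&\mathtt{loop\ Y}\ \{\ \mathtt{loop\ Y}\ \{C_0\};\ \mathtt{loop\ Y}\ \{C_1\}\ \};\\
&[F]\{\ \mathtt{loop\ Y}\ \{\mathtt{T:=Z;\ Z:=Z+T}\}\ \}.
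\end{aligned}
$$

In any execution, the commands $C_\sigma$ performed so far spell a word $w$. By induction on $w$, we have $\mathtt X_q=0$ for every state $q$ that $A$ reaches on $w$. So if $A$ accepts every word, the last line never changes `Z`, and `Z` is linearly bounded.

Conversely, suppose that $A$ rejects $w$, and let $N\ge|w|$. There is a run that spells $w$ and executes each assignment $\mathtt X'_q:=\mathtt Y$ whenever it can. By the same induction, it has $\mathtt X_q=N$ for every state not reached on $w$. This includes all of $F$, so the last line can double `Z` $N$ times.

Hence both problems are PSPACE-hard. The program uses no multiplication, `choose` or `skip`. ∎

## 7 Recovering the Proof System

We now derive Theorem 3.2 by translating between derivations and walks. No further estimates of values are needed.

### 7.1 The inference rules

The *types* are $1<1^+<2<3$. Give copy edges type $1$, sum edges type $1^+$, and product and loop edges type $2$. The type of a walk is the largest type of its edges.

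A judgement of [1] has the form $D,P\vdash\Delta,Q$, where $P,Q$ are contexts. The dependence $\Delta$ is either *unary*, $i\xrightarrow{\delta}k$, or *binary*, $(i,i')\rightrightarrows(k,k')$ with $(i,k)\ne(i',k')$.

Dependences with matching endpoints compose. Two unary ones compose to a unary one of the larger type. If a factor is binary, composition is componentwise. In that case a unary factor $i\xrightarrow{\delta}k$ must have $\delta\le1^+$ and is read as $(i,i)\rightrightarrows(k,k)$, while a result $(i,i)\rightrightarrows(k,k)$ is read as $i\xrightarrow2k$.

In our notation the rules are as follows, where $L$ is a loop on $\mathtt X_\ell$ with body $B$.

- **(A)** Let $D$ be an assignment or `skip`, with a transition from context $P$ to context $Q$. Each flow edge over it gives $D,P\vdash\Delta,Q$, where $\Delta$ is the unary dependence with the ends and type of the edge. Any two distinct such edges of type at most $1^+$ give the corresponding binary dependence.
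- **(C)** A judgement for either branch of a choice holds for the choice.
- **(S)** From $D_1,P\vdash\Delta_1,Q$ and $D_2,Q\vdash\Delta_2,R$ infer $D_1;D_2,P\vdash\Delta_1\Delta_2,R$.
- **(L0)** A judgement for `skip` holds for $L$.
- **(L1)** From $\ell\notin P_0$ and $B,P_{t-1}\vdash\Delta_t,P_t$ for $t=1,\dots,m$, where $m\ge1$, infer $L,P_0\vdash\Delta_1\cdots\Delta_m,P_m$.
- **(L2)** From $\ell\notin P_0$ and
$$L,P_0\vdash\Delta,P_1,\qquad L,P_1\vdash k\xrightarrow{\delta}k,P_1,\qquad L,P_1\vdash\Delta',P_2$$
infer $L,P_0\vdash\Delta\,(\ell\xrightarrow{\delta'}k)\,\Delta',P_2$, where $(\delta,\delta')$ is $(1^+,2)$ or $(2,3)$.

The system $\vdash_{lin}$ gives product edges type 3, and has $\delta'=3$ in both cases of (L2). For this system we also give loop edges type 3.

A walk goes *across* $D$ if it lies inside $D$ and leads from some $(in(D),P,i)$ to some $(out(D),Q,k)$. Its *judgement* is $D,P\vdash i\xrightarrow{\delta}k,Q$, where $\delta$ is its type.

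### 7.2 From derivations to walks

By induction on derivations, each derivable judgement $D,P\vdash\Delta,Q$ has a witness inside $D$, with the indicated contexts and endpoints:

- for a binary $\Delta$, two distinct flows across $D$, of type at most $1^+$, with the same trace;
- for type $1$ or $1^+$, a flow of that type across $D$;
- for type 2, a heavy walk across $D$;
- for $i\xrightarrow3k$, a trace from $(in(D),P)$ to the state of some node $v$, a heavy closed walk at $v$, and a walk from $v$ to $(out(D),Q,k)$.

Rules (A) and (L0) are immediate. For (C), (S) and (L1), concatenate the witnesses, adding copy edges over the connecting arcs. When two binary dependences compose to type 2, the resulting flows are twins. When a factor has type 3, keep only the trace of whatever precedes it.

For (L2), first remove the exit step from the witnesses of the first two premises. If $\delta=1^+$, the second witness is now an additive cycle, and we concatenate with the resulting loop edge in its place. If $\delta=2$, it is the heavy closed walk required for type 3.

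Thus $C,\emptyset\vdash i\xrightarrow3j,Q$ gives a heavy closed walk at a relevant node. By Theorem 4.5, there is no polynomial bound.

For $\vdash_{lin}$, the same induction works with two changes. The witness for type 2 is a flow of type $1^+$. Indeed, type 2 now originates only in twins without product edges, and these merge through sum edges. The witness for type 3 is a trace followed by a flow that contains a product edge or an additive cycle. In (L2), the middle premise supplies such a cycle. By Theorem 5.1, there is no linear bound.

### 7.3 From walks to derivations

Enlarge the graph as follows. Whenever $L$ is a loop on $\mathtt X_\ell$, $\ell\notin P$, and $L,P\vdash k\xrightarrow2k,P$ is derivable, add an edge $(in(L),P,\ell)\to(in(L),P,k)$ of type 3, owned by $L$. Call these edges and the loop edges *special*. The next lemma holds for both systems.

**LEMMA 7.1.**
*(a) The judgement of any walk across $D$ in the enlarged graph is derivable.*
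*(b) If twins of type at most $1^+$ go across $D$, from $(in(D),P,i)$ to $(out(D),Q,k)$, then $D,P\vdash i\xrightarrow2k,Q$.*

*Proof.* (a) Use induction on $D$, and then on the number of steps of the walk along special edges owned by $D$. If there are none, either (A) applies, or we split the walk into walks across the immediate subcommands and apply (C), (S), (L0) or (L1).

Otherwise $D$ is a loop, and we cut the walk at one such edge. The part before it, extended over the exit arc, gives the first premise of (L2), and the part after it gives the third. For an added edge, the middle premise holds by definition. For a loop edge, it follows by applying the previous case to its additive cycle, extended over the exit arc. The condition $\ell\notin P_0$ holds because $\mathtt X_\ell$ is nonzero at the special edge and is not assigned inside $D$.

(b) Make the second twin follow the first from their first reunion on. The times at which they are at different nodes then form a nonempty interval $J$. Parse their common trace as in (a). For a piece of the parse spanning the times $[s,t]$, we derive

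- the unary dependence of the common flow, if $[s,t]$ misses $J$;
- the binary dependence of the two flows, if $s\in J$ or $t\in J$;
- a unary dependence of type 2, if $J$ lies strictly between $s$ and $t$.

For a single step, only the first two cases occur, and (A) or (L0) provides them. Connecting arcs change no variable and can be ignored. If two adjacent pieces meet at a time in $J$, both are binary, and their composition is as required. If they meet outside $J$, one piece misses $J$. That piece is unary of type at most $1^+$, and the composition falls under the same case as the other piece. The whole trace falls under the third case. ∎

We need two more observations about the original graph.

First, every node in a reachable state is the end of a flow from some $(in(C),\emptyset,i)$. This is because, over any transition, every node of the target state has an operand.

Second, every nonempty closed walk lies inside some loop and passes through its head. To see this, take the smallest subcommand that the walk lies inside. The walk uses an arc or loop edge owned by this subcommand. The arcs owned by a command other than a loop lie on no cycle inside it. So the subcommand is a loop, and everything it owns touches its head. The walk leaves the head by a loop edge or over the iteration arc, so the loop variable is nonzero there.

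Suppose now that $\mathtt X_j$ has no polynomial bound. By Theorem 4.5, there is a heavy closed walk $\gamma$ at a relevant node. Take the loop $L$, on $\mathtt X_\ell$, given by the second observation. Write $\gamma=\gamma_1\gamma_2$, with the cut at a node $u=(in(L),P,k)$. Then $\gamma_2\gamma\gamma_1$ is a heavy closed walk at $u$ inside $L$. Extend it over the exit arc. If this walk or a twin of it has type 2, apply Lemma 7.1(a), and otherwise apply Lemma 7.1(b). Either way, $L,P\vdash k\xrightarrow2k,P$.

Hence the enlarged graph has an edge of type 3 from $(in(L),P,\ell)$ to $u$. By the first observation and the relevance of $u$, this edge lies on a walk from some $(in(C),\emptyset,i)$ to an output node. Lemma 7.1(a) gives $C,\emptyset\vdash i\xrightarrow3j,Q$.

Finally, suppose that $\mathtt X_j$ has no linear bound. By Theorem 5.1, some final flow contains a product edge or an additive cycle. In the latter case, rotating the cycle to the head given by the second observation yields a loop edge into a relevant node. In either case, a product edge or a loop edge lies on a walk from some $(in(C),\emptyset,i)$ to an output node. This walk has type 3 in $\vdash_{lin}$, and Lemma 7.1(a) applies again. Theorem 3.2 is proved. ∎

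## 8 Conclusion

For $L_r$, polynomial and linear boundedness are reachability properties of one graph of at most exponential size. The fact behind the polynomial bound is that, in the absence of heavy closed walks, a loop can feed many additions into a component only if its bound comes from an earlier component.

Resets affect only the number of states. Without them, the only reachable context is $\emptyset$ and the reachable part of the graph has polynomial size. The searches of Section 6.1 then take polynomial time, in agreement with [4].
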